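\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Rcal{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\One}[1]{\mathbf{1}\left\{#1\right\}}
\newcommand{\Kset}{\mathcal{K}^{\mathrm{CROC}}_{1-\alpha}}
\newcommand{\KL}{\mathrm{KL}}

\title{A short proof of sharpness for conformal root cause analysis}
\author{Claude}
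\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Conformal Root Cause Analysis (CROC), the procedure of Hore and Ramdas that returns a confidence set for the first of $K$ data streams to change in distribution. Their sharpness theorem states that, with the oracle likelihood score, all wrong streams are asymptotically excluded when the first change leads the others by much more than $K\log K$ time steps. We give a short, self-contained proof. It bounds the expected $p$-value by a product of Hellinger affinities, and then counts the observations that a random permutation carries across the true changepoint. No analysis of the changepoint estimator is needed. The proof gives a finite-sample exponential bound, shows that a lead of order $K$ suffices, and avoids a comparison of $p$-values that the original argument uses in the wrong direction.
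\end{abstract}

\section{Introduction}

In this paper, we consider how quickly a distribution-free method can single out the stream that changed first, among many streams that all change at unknown times. The CROC procedure of \citet{croc} returns a set that contains this stream with prescribed probability. Such a set is useful only if it also leaves out the other streams, and their Theorem~5.3 gives conditions under which it does. That theorem is our subject.

Formally, write $[m]=\{1,\ldots,m\}$, and let $\bX=(X_{i,j})_{i\in[n],\,j\in[K]}$ have independent entries. Stream $j$ has a changepoint $\xi_j\in[n]$, so that
\[
X_{i,j}\sim P_{0,j}\quad\text{for } i\le \xi_j,\qquad X_{i,j}\sim P_{1,j}\quad\text{for } i>\xi_j .
\]
The laws $P_{0,j},P_{1,j}$ have densities $f_{0,j},f_{1,j}$ on a space that may depend on $j$; we omit the dominating measure from integrals. The vector $\bxi=(\xi_1,\ldots,\xi_K)$ lies in an arbitrary known set $\Rcal\subseteq[n]^K$ and has a unique smallest coordinate. The index of that coordinate is the \emph{root-cause index} $k_\star$, and its lead is
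\[
\Delta:=\min_{j\ne k_\star}(\xi_j-\xi_{k_\star}).
\]

\subsection{Sharpness in distribution-free root cause analysis}

Let $\ell_j=\log(f_{0,j}/f_{1,j})$, and let $J_j=\KL(P_{0,j}\|P_{1,j})+\KL(P_{1,j}\|P_{0,j})$ be the Jeffreys divergence of stream $j$. We use the following conditions of \citet[Section~5.3 and Appendix~C.5]{croc}.

\begin{assumption}\label{assn}
There are constants $\tau\in(0,1/2)$, $\sigma<\infty$ and $J_{\min}>0$, not depending on $n$ or $K$, such that for every $j\in[K]$:
\begin{enumerate}[(i)]
\item $\min(\xi_j,\,n-\xi_j)\ge\tau n$;
\item $\ell_j$ has variance at most $\sigma^2$ under both $P_{0,j}$ and $P_{1,j}$, and $J_j\ge J_{\min}$.
\end{enumerate}
\end{assumption}

By (ii), $\ell_j$ is almost surely finite under both laws. After discarding a null set, we may therefore take all densities to be strictly positive.

Earlier guarantees on the size of conformal changepoint sets fall into two groups. For a single stream, \citet{br} analyze the method of \citet{mcp}, while \citet{conch,clone} prove sharpness for a sample-split version of CONCH, the single-stream ancestor of CROC. Splitting keeps the changepoint estimate fixed while the data are permuted. For many streams, the only proof we know is that of \citet{croc}, where the score recomputes the estimate after each permutation. That argument derives a rate for the maximum likelihood estimator (MLE), passes to $p$-values in which the MLE is frozen, bounds these by a conditional Chebyshev inequality, and proves a uniform drift bound through a three-term decomposition in each stream. More recently, \citet{yu} have adapted CROC to corrupted observations.

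Our tools are classical. Bounding an error probability by the mean of a square-root likelihood ratio is the Bhattacharyya--Chernoff bound \citep{chernoff}, and its use for maximized likelihoods is familiar from \citet[Section~I.5]{ih}. Our two auxiliary lemmas are a special case of \citet[Theorem~4]{hoeffding} and a crude version of the Hellinger bound of \citet{nishiyama}. We prove both in a few lines.

\subsection{Our contributions}

\begin{itemize}
\item We prove the sharpness theorem by a first-moment calculation. The idea is to fix the permutation and integrate over the data first. What remains is a counting problem that involves neither the data nor the MLE.
\item The calculation gives an explicit bound for every $n$ and $K$. It weakens the separation condition from $\Delta/(K\log K)\to\infty$ to $\Delta\ge CK$ with $\Delta\to\infty$.
\item We note that the passage to frozen $p$-values in the original proof reverses an inequality. Our proof treats the CROC $p$-values directly, and so closes this gap.
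\end{itemize}

\paragraph{Organization of the paper}
Section~\ref{sec:method} recalls CROC, and Section~\ref{sec:validity} its coverage guarantee. Section~\ref{sec:sharp} states the sharpness theorem and compares it with the original. Section~\ref{sec:discussion} has closing remarks, and Appendix~\ref{app} contains the proofs.

\section{Methodology}\label{sec:method}

The definitions in this section are those of \citet{croc}.

\subsection{Background: conformal root cause analysis}

For $t\in[n]$, let $\Pi_t$ be the group of permutations of $[n]$ that map $[t]$ onto itself. For $\bt\in[n]^K$, put $\Pi_{\bt}=\Pi_{t_1}\times\cdots\times\Pi_{t_K}$. An element $\pi=(\pi_1,\ldots,\pi_K)$ acts on arrays by $\pi(\bx)_{i,j}=x_{\pi_j(i),j}$. Given a real-valued score $S$, each configuration $\bt\in\Rcal$ receives the $p$-value
\begin{equation}\label{eq:p}
p_{\bt}=p_{\bt}(\bX):=\frac1{|\Pi_{\bt}|}\sum_{\pi\in\Pi_{\bt}}\One{S(\pi(\bX),\bt)\le S(\bX,\bt)}.
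\end{equation}
Let $I_k=\{\bt\in\Rcal: t_k<t_j\text{ for all }j\ne k\}$ collect the configurations in which stream $k$ changes first. With the convention $\max\emptyset=0$, CROC reports
\[
p_{(k)}:=\max_{\bt\in I_k}p_{\bt},\qquad \Kset:=\{k\in[K]:p_{(k)}>\alpha\}.
\]

\subsection{The oracle score}

The likelihood of a configuration $\bs\in[n]^K$ and the \emph{oracle score} are
\begin{equation}\label{eq:score}
L_{\bs}(\bx):=\prod_{j=1}^K\Bigl(\prod_{i\le s_j}f_{0,j}(x_{i,j})\prod_{i>s_j}f_{1,j}(x_{i,j})\Bigr),
\qquad
S(\bx,\bt):=\frac{L_{\bt}(\bx)}{\max_{\bs\in[n]^K}L_{\bs}(\bx)}.
\end{equation}
This is the score (5.3) of \citet{croc} with the true densities. In \eqref{eq:p}, the maximum is recomputed for every permuted array.

\section{Finite-sample validity of CROC}\label{sec:validity}

The second claim of the sharpness theorem relies on coverage \citep[Theorem~3.1]{croc}. For completeness, Appendix~\ref{app:validity} gives the standard randomization argument.

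\begin{theorem}[Validity]\label{thm:validity}
Suppose that $\pi(\bX)$ has the same law as $\bX$ for every $\pi\in\Pi_{\bxi}$. Then $\P(k_\star\in\Kset)\ge1-\alpha$ for every score and every $\alpha\in(0,1)$.
\end{theorem}

The hypothesis holds in our model, and more generally whenever the pre- and post-change segments are mutually independent and each is exchangeable.

\section{Asymptotic sharpness of CROC confidence sets}\label{sec:sharp}

\subsection{Main result}

From here on, $S$ is the oracle score. Define
\begin{equation}\label{eq:const}
\delta:=\frac{J_{\min}^2}{16\sigma^2+8J_{\min}^2},\qquad c:=\tau\delta,\qquad C:=\frac4c\log\frac5{c^2}.
\end{equation}
Consider a sequence of problems indexed by $n$, with $K_n\ge2$ streams and lead $\Delta_n$. We suppress $n$ in the remaining notation.

\begin{theorem}[Sharpness]\label{thm:sharp}
Suppose that Assumption~\ref{assn} holds, that $\Delta_n\to\infty$, and that $\Delta_n\ge CK_n$ for all large $n$. Then $\max_{k\ne k_\star}p_{(k)}\to0$ in probability, and for every $\alpha\in(0,1)$,
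\[
\P\bigl(\Kset=\{k_\star\}\bigr)\ge1-\alpha-\mathrm{o}(1).
\]
\end{theorem}

Theorem~5.3 of \citet{croc} draws the same conclusions when $K_n\to\infty$, $K_n/n\to0$ and $\Delta_n/(K_n\log K_n)\to\infty$. These conditions give $\Delta_n/K_n\to\infty$, so their theorem is a special case. We obtain Theorem~\ref{thm:sharp} from the following bound, whose right side does not involve $n$.

\begin{theorem}[Finite-sample bound]\label{thm:finite}
Under Assumption~\ref{assn}, for all $n$, all $K\ge1$ and all $m\ge0$,
\[
\E\Bigl[\max_{\bt\in\Rcal:\ \|\bt-\bxi\|_1\ge m}p_{\bt}\Bigr]\le\Bigl(\frac5{c^2}\Bigr)^{K}e^{-cm/2}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:sharp}.

\subsection{Relation to the original statement and proof}

The two remarks below are not used in the proofs.

\paragraph{The uniform lower bound on the divergence.}
The main text of \citet{croc} asks only that each stream have positive divergences. The uniform bound $J_{\min}>0$ is a standing assumption of their Appendix~C.5, together with an upper bound on $J_j$ that we do not need. The lower bound must be read as part of their theorem, which is false without it.

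To see this, take $P_{0,j}=\mathcal N(0,1)$, $P_{1,j}=\mathcal N(2^{-j},1)$, $K_n=\lfloor\sqrt n\rfloor$ and $\Rcal=[n]^{K_n}$. Let $\xi_1=\lfloor n/2\rfloor$, and $\xi_j=\lfloor 3n/4\rfloor$ for $j>1$. All the other conditions hold. Moving the changepoint of stream $K_n$ to $\lfloor n/4\rfloor$ makes that stream the root cause, so under the new law $p_{(K_n)}>\alpha$ with probability at least $1-\alpha$. The Kullback--Leibler divergence between the two laws of $\bX$ is at most $n4^{-K_n}\to0$. By Pinsker's inequality, the wrong stream $K_n$ has $p_{(K_n)}>\alpha$ with probability at least $1-\alpha-\mathrm{o}(1)$ under the original law.

\paragraph{Freezing the estimator.}
Let $\hat\bxi$ be the MLE on the observed data. Since $L_{\bt}$ is invariant under $\Pi_{\bt}$, the $p$-value $p_{\bt}$ and its frozen version $\tilde p_{\bt}$ are the fractions of $\pi\in\Pi_{\bt}$ for which
\[
\max_{\bs}L_{\bs}(\pi(\bX))\ge L_{\hat\bxi}(\bX)
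\qquad\text{and}\qquad
L_{\hat\bxi}(\pi(\bX))\ge L_{\hat\bxi}(\bX),
\]
respectively. Hence $\tilde p_{\bt}\le p_{\bt}$. Lemma~C.6 of \citet{croc} asserts $p_{\bt}\le\tilde p_{\bt}$, which can fail. For example, take one stream with $n=4$, $t=3$ and log-likelihood ratios $(2,-3,1,-1)$. The largest partial sum is $2$, attained at $\hat\xi=1$. Of the six orderings of the first three entries, two begin with $2$, while three have a partial sum of at least $2$. Thus $\tilde p_t=1/3$ and $p_t=1/2$. Because $\tilde p_{\bt}\le p_{\bt}$, Theorem~\ref{thm:finite} covers both versions.

\section{Discussion}\label{sec:discussion}

The proof has a simple interpretation. A permutation that respects a wrong changepoint typically moves observations across the true one, in number proportional to the error. Each such move multiplies the Hellinger affinity by a factor below one. Summing over all possible values of the MLE costs only a constant factor per stream.

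Assumption~\ref{assn}(ii) serves only to make the densities positive and to keep the affinities $\int\sqrt{f_{0,j}f_{1,j}}$ away from one, so it can be replaced by those two properties. For $K=1$, Theorem~\ref{thm:finite} and Markov's inequality show that the oracle CONCH set lies within $\mathrm{O}_P(1)$ of the changepoint, without sample splitting. Like the original theorem, our result concerns known densities and full permutation $p$-values. We have not treated learned scores or optimized the constants.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of validity (Theorem~\ref{thm:validity})}\label{app:validity}

Fix an array $\bx$. Since $\Pi_{\bxi}$ is a group, for $\pi\in\Pi_{\bxi}$ the value $p_{\bxi}(\pi(\bx))$ is the fraction of $\pi'\in\Pi_{\bxi}$ with $S(\pi'(\bx),\bxi)\le S(\pi(\bx),\bxi)$. At most a fraction $\alpha$ of the $\pi$ have $p_{\bxi}(\pi(\bx))\le\alpha$, because the one among them with the largest score counts them all in its $p$-value. Setting $\bx=\bX$, taking expectations and using invariance gives $\P(p_{\bxi}\le\alpha)\le\alpha$. Finally, $\bxi\in I_{k_\star}$, so $p_{(k_\star)}\ge p_{\bxi}$. \qed

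\subsection{Proving asymptotic sharpness of CROC}\label{app:sharp}

\subsubsection{Proof of Theorem~\ref{thm:finite}}

Put $r=1-\delta$ and $\rho_j=\int\sqrt{f_{0,j}f_{1,j}}$. By Lemma~\ref{lem:affinity}, $\rho_j\le1-2\delta\le r^2$ for every $j$. We proceed in three steps.

\paragraph{Step 1: Integrating out the data.}
Fix $\bt\in\Rcal$ and $\pi\in\Pi_{\bt}$. Since $L_{\bt}(\pi(\bX))=L_{\bt}(\bX)$, the inequality $S(\pi(\bX),\bt)\le S(\bX,\bt)$ implies
$\max_{\bs}L_{\bs}(\pi(\bX))\ge\max_{\bs}L_{\bs}(\bX)\ge L_{\bxi}(\bX)$.
Therefore
\begin{equation}\label{eq:indicator}
\One{S(\pi(\bX),\bt)\le S(\bX,\bt)}\le\sum_{\bs\in[n]^K}\sqrt{\frac{L_{\bs}(\pi(\bX))}{L_{\bxi}(\bX)}}.
\end{equation}
The function $\bx\mapsto L_{\bs}(\pi(\bx))$ is a product density. In stream $j$, it uses $f_{0,j}$ at the positions $\pi_j([s_j])$ and $f_{1,j}$ elsewhere. The density $L_{\bxi}$ of $\bX$ uses $f_{0,j}$ at the positions $[\xi_j]$. Writing $\triangle$ for symmetric difference, we get
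\[
\E\sqrt{\frac{L_{\bs}(\pi(\bX))}{L_{\bxi}(\bX)}}
=\int\sqrt{L_{\bs}(\pi(\bx))\,L_{\bxi}(\bx)}
=\prod_{j=1}^K\rho_j^{\,|\pi_j([s_j])\,\triangle\,[\xi_j]|},
\]
since a position contributes $1$ if the two densities use the same factor there, and $\rho_j$ otherwise. Now take expectations in \eqref{eq:indicator} and average over $\pi$. The sum over $\bs$ and the average over $\pi$ both factor across streams, so
\begin{equation}\label{eq:product}
\E[p_{\bt}]\le\prod_{j=1}^K\E\Bigl[\,\sum_{s=1}^n r^{\,2|\pi_j([s])\,\triangle\,[\xi_j]|}\Bigr],
\qquad \pi_j\sim\mathrm{Unif}(\Pi_{t_j}).
\end{equation}

\paragraph{Step 2: Counting crossings in one stream.}
Consider one factor of \eqref{eq:product} and drop the index $j$. Let
\[
N:=|\pi([\xi])\setminus[\xi]|=|[\xi]\setminus\pi([\xi])|
\]
be the number of indices that $\pi$ carries across $\xi$ in each direction. The set $\pi([s])\triangle[\xi]$ contains $\pi([\xi])\setminus[\xi]$ if $s\ge\xi$, and contains $[\xi]\setminus\pi([\xi])$ if $s\le\xi$. So it has at least $N$ elements. It also has at least $|s-\xi|$ elements, because $|\pi([s])|=s$. Hence $2|\pi([s])\triangle[\xi]|\ge N+|s-\xi|$, and
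\begin{equation}\label{eq:geometric}
\sum_{s=1}^n r^{\,2|\pi([s])\,\triangle\,[\xi]|}\le r^N\sum_{z\in\mathbb Z}r^{|z|}\le\frac{2}{\delta}\,r^N\le\frac{r^N}{c}.
\end{equation}
Since $\pi$ is uniform among the permutations that preserve $[t]$, the variable $N$ counts the marked items in $|t-\xi|$ draws without replacement:
\begin{itemize}
\item If $t\ge\xi$, the draws are $\pi(\xi+1),\ldots,\pi(t)$ from $[t]$, and the marked items are those at most $\xi$.
\item If $t<\xi$, the draws are $\pi(t+1),\ldots,\pi(\xi)$ from $[n]\setminus[t]$, and the marked items are those above $\xi$.
\end{itemize}
The marked fraction is $\xi/t$ or $(n-\xi)/(n-t)$, respectively, and is at least $\tau$ by Assumption~\ref{assn}(i). Lemma~\ref{lem:urn} gives $\E[r^N]\le(1-\tau\delta)^{|t-\xi|}\le e^{-c|t-\xi|}$. With \eqref{eq:product} and \eqref{eq:geometric}, this yields
\begin{equation}\label{eq:pointwise}
\E[p_{\bt}]\le c^{-K}e^{-c\|\bt-\bxi\|_1}.
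\end{equation}

\paragraph{Step 3: Summing over configurations.}
Bound the maximum by the sum, and apply \eqref{eq:pointwise}:
\[
\E\Bigl[\max_{\bt\in\Rcal:\ \|\bt-\bxi\|_1\ge m}p_{\bt}\Bigr]
\le c^{-K}e^{-cm/2}\sum_{\bt\in\mathbb Z^K}e^{-c\|\bt-\bxi\|_1/2}
=c^{-K}e^{-cm/2}\Bigl(1+\frac{2}{e^{c/2}-1}\Bigr)^{K}.
\]
The last bracket is at most $1+4/c\le5/c$. \qed

\subsubsection{Proof of Theorem~\ref{thm:sharp}}

If $\bt\in I_k$ with $k\ne k_\star$, then $t_k<t_{k_\star}$, and so
\[
\|\bt-\bxi\|_1\ge(\xi_k-t_k)+(t_{k_\star}-\xi_{k_\star})\ge\xi_k-\xi_{k_\star}\ge\Delta_n.
\]
Once $\Delta_n\ge CK_n$, Theorem~\ref{thm:finite} with $m=\Delta_n$ therefore gives
\[
\E\Bigl[\max_{k\ne k_\star}p_{(k)}\Bigr]\le(5/c^2)^{K_n}e^{-c\Delta_n/2}\le e^{-c\Delta_n/4}\longrightarrow0.
\]
Markov's inequality proves the first claim. Together with Theorem~\ref{thm:validity}, it also gives $\P(\Kset=\{k_\star\})\ge1-\alpha-\alpha^{-1}e^{-c\Delta_n/4}$, which proves the second. \qed

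\subsubsection{Auxiliary lemmas}

\begin{lemma}\label{lem:affinity}
Under Assumption~\ref{assn}(ii), $\rho_j=\int\sqrt{f_{0,j}f_{1,j}}\le1-2\delta$ for every $j$.
\end{lemma}

\begin{proof}
Drop the index $j$. The means of $\ell$ under $P_0$ and $P_1$ are $\KL(P_0\|P_1)$ and $-\KL(P_1\|P_0)$. Thus $J=\int\ell\,(f_0-f_1)$ and $\int\ell^2(f_0+f_1)\le2\sigma^2+J^2$. By Cauchy--Schwarz,
\[
J^2\le\int\ell^2\bigl(\sqrt{f_0}+\sqrt{f_1}\bigr)^2\cdot\int\bigl(\sqrt{f_0}-\sqrt{f_1}\bigr)^2\le2(2\sigma^2+J^2)\cdot2(1-\rho).
\]
Hence $1-\rho\ge J^2/(8\sigma^2+4J^2)$, which is at least $2\delta$ because $J\ge J_{\min}$.
\end{proof}

\begin{lemma}\label{lem:urn}
Let $N_d$ be the number of marked items in $d\le u$ uniform draws without replacement from $u$ items, of which a fraction $q$ are marked. Then $\E[r^{N_d}]\le(1-q(1-r))^d$ for every $r\in(0,1)$.
\end{lemma}

\begin{proof}
Given the first $i<d$ draws, the next one is marked with probability $Q_i=(qu-N_i)/(u-i)$, and $\E[Q_i]=q$ by symmetry. Both $Q_i$ and $r^{N_i}$ are decreasing functions of $N_i$, so their covariance is nonnegative. Therefore
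\[
\E[r^{N_{i+1}}]=\E\bigl[r^{N_i}\bigl(1-Q_i(1-r)\bigr)\bigr]\le\bigl(1-q(1-r)\bigr)\,\E[r^{N_i}].
\]
The claim follows by induction from $N_0=0$.
\end{proof}

\end{document}
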